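# The Number of Outcomes of a Pseudo Primal-Dual Iteration

Claude

*Autonomous unpublished manuscript*

A major iteration of Glover's Pseudo Primal-Dual Algorithm replaces one dual simplex pivot by a sequence of all-integer pivots. We fix a source row with $n$ coefficients, none positive, and a first pivot element $-D$, and count the transformations that can result as the objective varies. The largest possible number is $D$ for $n=2$ and $D+\lfloor D^2/4\rfloor$ for $n=3$. For each fixed $n\ge4$ and large $D$ it is $\exp(\Theta((n/\ln n)\ln^2D))$, and this order is attained for almost all choices of the coefficients modulo $D$.

For a row with no common factor, the count is also the Euler characteristic of a Fujiki–Oka resolution. In each fixed dimension from four on, these resolutions are therefore almost always of superpolynomial size.

Key Words: All-integer algorithm, continued fractions, cutting planes, integer programming, toric resolution.

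## 1. Introduction

A dual simplex pivot is determined once its row and column are named. The major iteration that takes its place in Glover's algorithm [4] is not. After a first pivot it restores dual feasibility by further pivots on the same source row, and the objective decides which these are. We ask how many different transformations one row and one first pivot can produce.

Let there be $n$ nonbasic variables and let the first pivot element be $-D$. For a source row with no positive coefficient, the answer $N$ depends only on $D$ and the residues of the coefficients modulo $D$. Glover's bound on the number of pivots gives an estimate for $N$ that is exponential in $D$. We find the exact maximum for $n\le3$, where it is polynomial. For fixed $n\ge4$ and $D\to\infty$ we prove

$$(\gamma_n-o(1))\ln^2D\ \le\ \ln N\ \le\ (\Gamma_n+o(1))\ln^2D .$$

The right inequality holds for every row, and the left for all but a vanishing proportion of the residue vectors. The constants are explicit and positive, with $\gamma_n\sim n/(6\ln n)$ and $\Gamma_n\sim n/(2\ln n)$ as $n\to\infty$. The upper bounds also hold for rows of mixed sign.

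The major iteration turns out to follow a branch of the resolution of cyclic quotient singularities introduced later by Fujiki [3] and Oka [7], so our results also measure that resolution. Examples appear in the last section.

## 2. Description of the Problem

As in [4], an integer program is given by an integer tableau

$$x_i=a_{i0}+\sum_{j=1}^n a_{ij}(-t_j),\qquad i=0,\dots,m,$$

where $x_0$ is to be maximized and the other variables are nonnegative integers. The columns $A_1,\dots,A_n$ are linearly independent and lexicographically positive. A source row $r\ge1$ with $a_{r0}<0$ is chosen. We write $a_j=a_{rj}$ and $c_j=a_{0j}$. A *major iteration* has two stages.

**Stage 1.** Among the columns with $a_j<0$, let $u$ make $A_u/a_u$ lexicographically largest, and put $D=-a_u$. Replace $A_j$ by $A_j+\lfloor a_j/D\rfloor A_u$ for $j\ne u$.

**Stage 2.** Repeat the following while one of $A_1,\dots,A_n$ is lexicographically negative. Among the columns with $a_j>0$, let $s$ make $A_s/a_s$ lexicographically smallest. Replace $A_j$ by $A_j-\lfloor a_j/a_s\rfloor A_s$ for $j\ne s$, and then $A_s$ by $-A_s$.

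Pivot columns are chosen from $j\ge1$. Each pivot exchanges a nonbasic variable for the slack of a Gomory cut. Glover proves that $s$ exists whenever it is needed, and that Stage 2 makes fewer than $D$ pivots.

The iteration multiplies $(A_1,\dots,A_n)$ on the right by a unimodular matrix $U$, which we call its *outcome*. The rows of $U^{-1}$ are the coefficients of the new nonbasic variables in terms of the old. Our problem is to count the possible outcomes when $a=(a_1,\dots,a_n)$ and $u$ are given.

## 3. The Major Iteration and the Fujiki–Oka Resolution

Put $d=n-1$. A *state* is an integer vector $(q;b_1,\dots,b_d)$ with $0\le b_i<q$. We call $q$ its *modulus* and $b_i$ the *entry* in *slot* $i$. If $b_i>0$, the *move* in slot $i$ produces the state with

$$q'=b_i,\qquad b_i'=(-q)\bmod b_i,\qquad b_j'=b_j\bmod b_i\quad(j\ne i). \tag{1}$$

The modulus strictly decreases and no entry increases. A *path* is a finite sequence of moves, possibly empty. Let $N(q;b)$ be the number of paths from $(q;b)$. Then

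$$N(q;b)=1+\sum_{i:\,b_i>0}N(\text{state after the move in slot } i). \tag{2}$$

**THEOREM 1:** *Let $a_u=-D<0$, and let $b$ list the residues $a_j\bmod D$ for $j\ne u$. A major iteration with source row $a$ and first pivot column $u$ has at most $N(D;b)$ possible outcomes. If no $a_j$ is positive, it has exactly $N(D;b)$, even when the order of the columns is disregarded. In that case, for any integer $\beta>0$, each outcome occurs without ties in a problem*

$$\text{minimize } \sum c_jt_j\quad\text{subject to}\quad\sum(-a_j)t_j\ge\beta,\quad t_j\ge0 \text{ and integer},$$

*with positive integers $c_j$.*

PROOF: After Stage 1 the source row consists of $-D$ and the entries of $b$. If it consists of $-q$ and $b_1,\dots,b_d$, a Stage 2 pivot on $b_i$ performs the move (1), with slot $i$ passing to the formerly negative column. So every iteration follows a path, and the path and $a$ determine $U$.

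Now suppose $a\le0$. Take any path, let $U$ be its matrix, and put $c=(1,\dots,1)U^{-1}$. Carry $c$ through the pivots of the path. We show that the algorithm chooses these pivots.

After any pivot the source row has one negative entry $a_k$. Call the current objective row *admissible* if $\theta=-c_k/a_k$ is positive and $c_j+\theta a_j>0$ for all $j\ne k$. The final row $(1,\dots,1)$ is admissible.

Suppose a Stage 2 pivot on column $s$ takes $c$ to an admissible row, with ratio $\theta'$. Then $\theta'=-c_s/a_s$. The row $c+\theta'a$ vanishes in column $s$, so the pivot leaves it unchanged. Hence

$$c_s<0,\qquad c_j+\theta'a_j>0\quad(j\ne s).$$

Thus Stage 2 has not yet stopped, and it selects $s$. The inequality for $j=k$ gives $\theta>\theta'$. Since $a_j\ge0$ for $j\ne k$ and $a_s>0$, it follows that $c$ is admissible.

By backward induction the row after Stage 1 is admissible. Stage 1 likewise preserves $c+\theta a$. The initial data therefore satisfy $c_u=\theta D>0$ and $c_j+\theta a_j>0$ for $j\ne u$. As $a\le0$, all $c_j$ are positive and Stage 1 selects $u$. The iteration follows the path and stops at its end.

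Finally, matrices $U$ that differ only in column order give the same $c$, and hence come from the same path. ∎

Rule (1) is known in another setting. The Fujiki–Oka resolution [3, 7] of the singularity $\frac1q(1,b_1,\dots,b_d)$, where $\gcd(q,b)=1$, subdivides the orthant at the point $\frac1q(1,b)$. One resulting cone is nonsingular. The others have the types (1) and are subdivided in the same way. Ashikaga [2] studied this recursion as a multidimensional continued fraction. By (2), $N(q;b)$ is the number of maximal cones of the resolution, which is its Euler characteristic [10].

Y. Sato [10] expresses this number as $q$ plus a sum over the recursion. It equals $q$ when $d=2$ and $b_1+b_2=q-1$ [8, 10], and other special types are treated in [9]. We know of no earlier determination of its order of growth for $n\ge3$, and of no earlier superpolynomial example.

## 4. The Number of Outcomes

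The change at $n=4$ has the following cause. An entry just below the modulus can be moved many times in succession, which offers a wide choice of when to stop. Two other entries can then perform Euclid's algorithm and become almost equal, and this creates a new entry just below the modulus. With three slots the whole cycle costs only a constant factor in the modulus.

### THEOREMS AND PROOFS

We begin with the cases in which there is no room for this cycle.

**THEOREM 2:** *The maximum of $N(D;b)$ is $D$ for $n=2$ and $D+\lfloor D^2/4\rfloor$ for $n=3$. It is attained at $b=D-1$ and at $b=(D-1,\lfloor D/2\rfloor)$, respectively.*

PROOF: For $n=2$ there is at most one path of each length, and every length is less than $D$. From $(D;D-1)$ every such length occurs.

For a state $(q;x,y)$ put $G=N+1$, $f=(x+y)\bmod q$ and $e=q-f$. By (2), $G=G_1+G_2$, where $G_i$ is the value after the move in slot $i$, or $1$ if that entry is zero. We prove by induction on $q$ that

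$$G\le e(f+2). \tag{3}$$

If $x>0$, the state after the move in slot 1 has $f_1=(y-q)\bmod x$, and $e_1$ is the least positive integer congruent to $q-y$ modulo $x$. (A congruence of this kind is also used in [10, Lemma 4.3].)

If $x+y<q$, then $e=q-x-y$, so $e_1\le e$. Also $f_1+2\le x+1$. Thus $G_1\le e(x+1)$, which holds for $x=0$ as well. Likewise $G_2\le e(y+1)$, and addition gives (3).

If $x+y\ge q$, both entries are positive and $f=x+y-q$. Now $f_1\le f$ and $e_1\le q-y$. Thus $G_1\le(q-y)(f+2)$, and likewise $G_2\le(q-x)(f+2)$. Addition again gives (3).

Since $e+(f+2)=q+2$, we obtain $N\le\lfloor(q+2)^2/4\rfloor-1=q+\lfloor q^2/4\rfloor$.

For equality, note that $e=1$ means $x+y=q-1$, and that moves preserve this condition. Induction gives $G=(x+1)+(y+1)=q+1$ for these states. We claim that

$$G(q;q-1,y)=(q-y+1)(y+1).$$

The case $y=0$ has just been treated. For $y>0$, the move in slot 2 gives a state with $e=1$, so $G_2=y+1$. The move in slot 1 gives $(q-1;q-2,y\bmod(q-1))$. Hence $G_1=(q-y)(y+1)$, by induction if $y<q-1$ and by the case $e=1$ if $y=q-1$. This proves the claim. Take $q=D$ and $y=\lfloor D/2\rfloor$. ∎

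For general $n$, let $\tau\in(0,1)$ solve $\tau+\tau^d=1$, and put

$$\Gamma_n=\frac1{2\ln(1/\tau)} .$$

As $d\to\infty$ we have $\ln(1/\tau)\sim(\ln d)/d$, so $\Gamma_n\sim n/(2\ln n)$.

**THEOREM 3:** *For every state, $\ln N(D;b)\le\Gamma_n\ln^2D+O_n(\ln 2D)$.*

PROOF: Call the first slot holding the largest entry the *leader*. Call a move *irregular* if it is not made in the leader. A path is determined by its final modulus, together with the slot and starting modulus of each irregular move.

Consider the first $k$ irregular moves, and let $Q$ be the modulus just after the last of them. At the $i$th, let $v_i$ be the leader's entry and $\alpha_iv_i$ the entry moved, so that $0<\alpha_i\le1$ and $v_i\ge Q$. This move multiplies the modulus by less than $\alpha_i$, and the leader's entry by at most $1-\alpha_i$.

For each slot, discard the last of the $k$ moves at which it is the leader. The remaining set $I$ has at least $k-d$ members. Since entries never increase,

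$$\prod_{i\in I}\alpha_i\ge Q/D,\qquad\prod_{i\in I}(1-\alpha_i)\ge(Q/D)^d .$$

If $I$ is nonempty, put $\sigma=(Q/D)^{1/|I|}$. The inequality of the arithmetic and geometric means gives $\sigma+\sigma^d\le1$, so $\sigma\le\tau$. Whether or not $I$ is empty, it follows that

$$Q\le D\tau^{k-d}=\tau^{k-K},\qquad K=d+\frac{\ln D}{\ln(1/\tau)} .$$

Consequently irregular move number $k+1$ can occur only for $k\le K$. It has at most $d\,\tau^{k-K}$ possible descriptions, a bound that also holds for $k=0$. Multiplying, and allowing for the number of irregular moves and the final modulus,

$$N(D;b)\le D\,(K+2)\,d^{K+1}\,\tau^{-(K+1)^2/2}.$$

Taking logarithms completes the proof. ∎

We turn to lower bounds. Permuting slots does not change $N$, and deleting slots cannot increase it. We therefore list entries in any order and name a move by the entry at which it is made. From now on all moduli are at most $D$, and $D\to\infty$ with the other parameters fixed. A *gap* is an integer $h$ with $1\le h\le\ln D$. Two entries that differ by a gap are *twins*.

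**LEMMA 1.** *Let $(q;x,y,\dots)$ have $x\ne y$ and $f=x+y-q>0$. Put $g=\gcd(q-x,q-y)$. Moves in these two slots, each at the larger entry, lead to*

$$(f+3g;\ f+2g,\ f+g,\ \dots).$$

*Other entries not exceeding $f$ are unchanged.*

PROOF: Suppose $\alpha=q-x$ is less than $\beta=q-y$. The state is $(f+\alpha+\beta;\,f+\beta,\,f+\alpha)$. The move at $f+\beta$ gives a state of the same form with $\beta$ replaced by $\beta-\alpha$. This is the subtractive Euclidean algorithm, which reaches $\{\alpha,\beta\}=\{g,2g\}$. Every modulus on the way exceeds $f$. ∎

For a given $q\le D$, the number of pairs $x,y$ for which $g$ is not a gap is at most

$$\sum_{g>\ln D}(D/g)^2=O(D^2/\ln D). \tag{4}$$

The next lemma supplies the branching.

**LEMMA 2.** *Fix $\epsilon>0$. Let $(q;q-h,x,y,\dots)$ be a state in which $h$ is a gap and $x>y$. Let $J$ be an interval of length $|J|\ge D^\epsilon$ such that every $p\in J$ satisfies*

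$$h<p\le y/2,\qquad x+p\le q,\qquad y-p\ge\text{every unlisted entry}.$$

*Then, for at least $|J|D^{-o(1)}$ integers $p\in J$, there is a path to*

$$(f+3g;\ f+2g,\ f+g,\ p-h,\ \dots),\qquad f=y-p,$$

*where $g$ divides $h$ and the unlisted entries are unchanged. No one of these paths is an initial part of another. The $o(1)$ depends only on $\epsilon$ and $D$.*

PROOF: Let $p=q-x-ih$ lie in $J$, with $i$ an integer. Each of $i$ moves in the first slot lowers both the modulus and that entry by $h$. These moves lead to $(x+p;\,x+p-h,\,x,\,y,\dots)$. The move at $x$ then gives

$$(x;\ p-h,\ x-p,\ y,\ \dots).$$

Paths with different $i$ have now separated.

Put $g=\gcd(q-x,h,x-y)$, and suppose that $\gcd(p,x-y)=g$. Then $p\ne x-y$, because $p>g$. Lemma 1, applied to the entries $x-p$ and $y$, gives the stated path.

It remains to count such $p$. A prime dividing both $p/g$ and $(x-y)/g$ cannot divide $h/g$. Let $M\le D$ be the product of the primes that divide $(x-y)/g$ but not $h/g$. Each of them excludes one residue class of $i$. By inclusion and exclusion, at least

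$$(|J|/h-1)\,\varphi(M)/M-(\text{number of divisors of }M)$$

values remain. Both $M/\varphi(M)$ and the number of divisors of $M$ are at most $D^{o(1)}$ [5, Chap. 18]. ∎

We shall apply Lemma 2 in rounds $k=0,1,\dots$, continuing while $\mu^kD\ge D^\delta$, for fixed $\mu,\delta\in(0,1)$. If round $k$ always offers at least $\mu^kD^{1-o(1)}$ choices, uniformly in $k$, then

$$\ln N\ \ge\ \sum_k\ln\bigl(\mu^kD^{1-o(1)}\bigr)=\frac{1-\delta^2-o(1)}{2\ln(1/\mu)}\,\ln^2D. \tag{5}$$

**THEOREM 4:** *Fix $\eta>0$. If $x>y\ge\eta D$, $h$ is a gap and $x+y+h\le D$, then, uniformly in these data,*

$$\ln N(x+y+h;\ x+y,\ x,\ y)\ \ge\ \Bigl(\frac1{\ln64}-o(1)\Bigr)\ln^2D .$$

PROOF: First consider a state $(f+3g;f+2g,f+g,z)$. Put $w=(f+2g)\bmod z$ and $v=z\bmod w$, and suppose that $w>0$ and $v>g$. Moves at $z$ and then at $w$ give

$$(z;\ w,\ w-g,\ z-w-g)\quad\text{and then}\quad(w;\ w-g,\ w-v,\ v-g). \tag{6}$$

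The last state has the form $(x'+y'+g;\,x'+y',\,x',\,y')$, with $\{x',y'\}=\{w-v,\,v-g\}$.

Now fix $0<\delta\le1/100$. Take a state of the form in the theorem, assuming only $y\ge\eta D^\delta$. Apply Lemma 2 with

$$J=\bigl[(\tfrac38-2\delta)y,\ (\tfrac38-\delta)y\bigr],$$

and follow it by (6). Here $f=y-p$ and $z=p-h$, so

$$w=y-2p+O(h),\qquad v=3p-y+O(h),\qquad w-v=2y-5p+O(h).$$

For large $D$ we obtain a state of the same form, with

$$x'=w-v>y'=v-g\ge(\tfrac18-7\delta)y .$$

The round can therefore be repeated, and (5) holds with $\mu=\frac18-7\delta$. Let $\delta\to0$. ∎

With more slots, several cycles can be overlapped, so that each round costs a factor close to $1$. For odd $\ell\ge3$, let $\lambda_\ell$ be the unique root in $(0,1)$ of

$$(1-\lambda^\ell)(1-\lambda^{\ell-1})=\lambda+\lambda^\ell .$$

This equation says $1-\lambda=\lambda^{\ell-1}(1+2\lambda-\lambda^\ell)$, and the last factor lies between $1$ and $3$. Hence $\ln(1/\lambda_\ell)\sim(\ln\ell)/\ell$.

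**LEMMA 3.** *Let $\ell\ge3$ be odd and $\gamma<1/(2\ln(1/\lambda_\ell))$. There is an open box $B\subset(0,1)^{3\ell}$ with the following property. For fixed $\eta>0$, large $D$ and each integer $q\in[\eta D,D]$, all but $O(D^{3\ell}/\ln D)$ of the integer vectors $b\in qB$ satisfy $\ln N(q;b)\ge\gamma\ln^2D$.*

PROOF: Choose $\lambda<\lambda_\ell$ with $\gamma<1/(2\ln(1/\lambda))$. For a real sequence $\zeta_j$ define

$$w_k=\zeta_k-\zeta_{k+\ell},\qquad y_k=\zeta_{k+1}+\zeta_{k+\ell},\qquad x_k=w_k-w_{k+\ell-1}.$$

These satisfy the identity

$$y_k-y_{k+\ell}=w_{k+1}+w_{k+\ell}. \tag{7}$$

For $\zeta_j=C\lambda^j$ with $C>0$, the choice of $\lambda$ gives

$$w_k>x_k>y_k>w_{k+1}>0. \tag{8}$$

We shall construct a sequence with

$$|\zeta_j/(C\lambda^j)-1|\le\delta, \tag{9}$$

where $C$ is of order $D$ and $\delta$ is small and fixed. Each round uses a fixed finite list of strict linear inequalities that hold for the geometric sequence. For small $\delta$ they remain true under (9). They also survive errors of size $O(\ln^2D)$, as long as $\lambda^kD\ge D^\delta$.

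*The rounds.* At the start of round $k$, the numbers $\zeta_0,\dots,\zeta_{k+2\ell-1}$ are defined. The state has modulus $w_k$ and the following $3\ell$ entries:

- an entry $w_k-h$, where $h$ is a gap;
- an entry $x=x_k+O(\ln D)$;
- for each $j$ with $k<j<k+\ell$, twins of which the larger is $w_j$;
- for each $j$ with $k\le j<k+\ell$, an entry $Y_j$ with $|Y_j-y_j|\le j\ln D$.

Apply Lemma 2 with $y=Y_k$ and

$$J=\zeta_{k+\ell+1}+C\lambda^{k+2\ell}\,[1-\delta/2,\ 1+\delta/2].$$

To check its hypotheses, use the geometric sequence and $p=y_{k+\ell}$. By (8), $p<w_{k+\ell-1}$, which gives $x_k+p<w_k$. By (7), $y_k-p>w_{k+1}$, and $w_{k+1}$ exceeds $p$ and bounds all unlisted entries.

We arrive at $(f+3g;f+2g,f+g,p-h,\dots)$ with $f=Y_k-p$. Put $Y_{k+\ell}=p-h$, and define $\zeta_{k+2\ell}$ by requiring

$$w_{k+\ell}=f+2g-w_{k+1}.$$

Then (7) gives $y_{k+\ell}=y_k-Y_k+p-2g$. It follows that

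$$Y_{k+\ell}-y_{k+\ell}=Y_k-y_k+2g-h,\qquad \zeta_{k+2\ell}=p-\zeta_{k+\ell+1}+O(\ln^2D).$$

Since $|2g-h|\le\ln D$, the error bound on $Y_{k+\ell}$ holds. The choice of $J$ gives (9) for the new term.

Now move at $w_{k+1}$. The new twins fall to $w_{k+\ell}$ and $w_{k+\ell}-g$. The moved entry becomes $x_{k+1}-g$, and its former twin lies a gap below the new modulus. The remaining entries are unchanged, by (8). This is a state for round $k+1$. Thus (5) holds with $\mu=\lambda$, and gives the required bound when $\delta$ is small.

*The start.* Let $\omega_j$ and $\bar y_j$, for $0\le j<\ell$, be the values of $w_j$ and $y_j$ when $\zeta_j=\lambda^j$. All are less than $1$. Put $\omega_{-1}=1$ and

$$F_j=\omega_0+\omega_{\ell-1}+3(\ell-1-j),\qquad-1\le j<\ell .$$

Consider the real state with modulus $F_{-1}$, entries $\bar y_0,\dots,\bar y_{\ell-1}$, and the $\ell$ pairs of entries

$$(F_{j-1}-\omega_{j-1},\ F_j+\omega_{j-1}),\qquad0\le j<\ell .$$

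Pair $j$ lies strictly between $F_j$ and $F_{j-1}$. Its first member is the larger, and its sum is $F_{j-1}+F_j$. Let $B$ be a small box around the vector of entries divided by $F_{-1}$, and put $C=q/F_{-1}$.

For $b\in qB$, apply Lemma 1 to the pairs in order. Suppose that each greatest common divisor encountered is a gap. Then pair $j$ ends as twins near $CF_j$, just below the modulus. For $j\ge1$, its first move lowers the preceding twins to near $C\omega_{j-1}$. No other entry changes.

Pair $j$ is untouched before its turn, and the modulus at that time depends only on $q$ and the earlier pairs. By (4), our supposition therefore excludes only $O(D^{3\ell}/\ln D)$ vectors.

Finally, move at the larger twin near $C\omega_0$. This lowers the last twins to near $C\omega_{\ell-1}$, and gives a state of the shape required for round $0$.

It remains to define $\zeta_0,\dots,\zeta_{2\ell-1}$. The linear map taking these numbers to $(w_j,y_j)_{0\le j<\ell}$ is invertible. Indeed, on its kernel $\zeta_{j+\ell}=\zeta_j$ and $\zeta_{j+1}=-\zeta_j$ for $0\le j<\ell$, which forces $\zeta=0$ because $\ell$ is odd. So we can choose them to make $w_j$ and $y_j$ equal to the actual values in the state. If $B$ is small enough, (9) holds. ∎

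To reach these configurations from a typical row, we apply rule (1) to real states. The intervals in the next proof are those of the classical Ostrowski expansion, taken for the negative continued fraction.

**LEMMA 4.** *Let $d\ge2$ and $\epsilon>0$, and let $B$ be a nonempty open box in $(0,1)^{d-1}$. For almost every $\xi\in(0,1)^d$, repeated moves in slot 1 take $(1;\xi)$ to a state $(q;\xi')$ with $\xi_1'<\epsilon q$ and $(\xi_2',\dots,\xi_d')\in qB$.*

PROOF: Shrinking $B$ and $\epsilon$, assume that $B\subset(0,1-\epsilon)^{d-1}$. Let $\xi_1$ be irrational. The successive moduli are

$$q_0=1,\qquad q_1=\xi_1,\qquad q_{k+1}=(-q_{k-1})\bmod q_k .$$

The ratio $\rho=q_{k+1}/q_k$ evolves by $\rho\mapsto\lceil1/\rho\rceil-1/\rho$.

One step takes the continued fraction $[0;m_1,m_2,\dots]$ to $1-1/t$, where $t=[m_2;m_3,\dots]$. While $t>2$, each further step lowers $t$ by one. After $m_2$ steps in all we reach $[0;m_3+1,m_4,\dots]$. For almost every $\xi_1$ the partial quotients of odd index are unbounded, since the Gauss map is mixing [6]. For such $\xi_1$, which we now fix, $q_{k+1}<\epsilon q_k$ infinitely often, and $q_k\to0$.

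In each other slot, the first $k$ moves act by a map $\phi_k$ on $[0,1)$. This interval splits into subintervals, each translated by $\phi_k$ onto $[0,q_k)$ or $[0,q_k-q_{k+1})$. This follows by induction, because both $q_{k-1}$ and $q_{k-1}-q_k$ leave remainder $q_k-q_{k+1}$ on division by $q_k$.

Suppose $q_{k+1}<\epsilon q_k$. Every product of $d-1$ such subintervals is translated onto a box that contains $q_kB$ and lies in $[0,q_k)^{d-1}$. At least the fraction $\operatorname{vol}B$ of the product therefore meets the conclusion at step $k$. These products are arbitrarily small and nearly cubical. So the set of $(\xi_2,\dots,\xi_d)$ that never meet the conclusion has no point of density, and has measure zero. Fubini's theorem completes the proof. ∎

For $n\ge4$, let $\gamma_n$ be the largest of $1/\ln64$ and the numbers $1/(2\ln(1/\lambda_\ell))$ with $\ell\ge3$ odd and $3\ell+2\le n$. Then $\gamma_n\sim n/(6\ln n)$. We can now prove the main result.

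**THEOREM 5:** *Fix $n\ge4$ and $\gamma<\gamma_n$. As $D\to\infty$, all but $o(D^{n-1})$ of the vectors $b\in\{0,\dots,D-1\}^{n-1}$ satisfy*

$$\ln N(D;b)\ge\gamma\ln^2D .$$

PROOF: Deleting slots, we may assume either $d=3$ and $\gamma<1/\ln64$, or $d=3\ell+1$ and $\gamma$ as in Lemma 3.

It suffices to find, around almost every $\xi\in(0,1)^d$, an open box $V$ such that the inequality fails for only $o(D^d)$ integer points of $DV$. Finitely many such boxes then cover the cube apart from an arbitrarily small volume.

If $d=3\ell+1$, apply Lemma 4 to the box of Lemma 3. If $d=3$, apply it to $B=(2/3,1)^2$. In both cases take $\epsilon=1/3$. We may assume that $1,\xi_1,\dots,\xi_d$ are linearly independent over the rationals.

Each move is a unimodular substitution and preserves this independence. Hence none of the divisions is exact, and the same substitutions apply throughout a small box $V$ around $\xi$. Every integer $b\in DV$ is thus carried to a state $(q;b')$ with $q\ge\eta D$, for some fixed $\eta>0$, and with $b'/q$ as close as we please to its value at $\xi$. For fixed $b_1$, the modulus $q$ is fixed and the map $(b_2,\dots,b_d)\mapsto(b_2',\dots,b_d')$ is a translation.

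If $d=3\ell+1$, Lemma 3 leaves only $O(D^d/\ln D)$ exceptions, as required.

If $d=3$, write the state reached as $(q;z,x,y)$. Then $z<q/3<f$, where $f=x+y-q$. Put $w=f\bmod z$ and $v=z\bmod w$. At $\xi$ the ratio $f/z$ is irrational and $x\ne y$, so

$$w,\quad z-w,\quad v,\quad w-v,\quad|w-2v|,\quad|x-y|$$

are all positive. After shrinking $V$ and $\eta$, they are at least $2\eta D$ for $b\in DV$.

By (4), $g=\gcd(q-x,q-y)$ is a gap, with $O(D^3/\ln D)$ exceptions. Apply Lemma 1 to $x,y$, and then apply (6). Replacing $f$ by $f+2g$ changes $w$ and $v$ by only $O(g)$. We therefore reach a state to which Theorem 4 applies. ∎

Two consequences follow, one for each reading of $N$.

**COROLLARY 1:** *Fix $n\ge4$ and $\gamma<\gamma_n$. For all but $o(D^{n-1})$ residue vectors $b$, every source row $a\le0$ with $a_u=-D$ and these residues has the following property. For some positive integer objective, one major iteration with first pivot column $u$ generates a cut with a coefficient of absolute value at least $\exp(\gamma n^{-2}\ln^2D)$ in the original variables.*

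PROOF: Each row of $U^{-1}$ is a unit vector or the coefficient vector of a generated cut. If no entry of any $U^{-1}$ exceeds $H$ in absolute value, Theorem 1 gives $N(D;b)\le(2H+1)^{n^2}$. Apply Theorem 5 with a constant between $\gamma$ and $\gamma_n$. ∎

**COROLLARY 2:** *Let $\chi$ be the Euler characteristic of the Fujiki–Oka resolution of $\frac1D(1,b_1,\dots,b_{n-1})$, where $\gcd(D,b)=1$. For $n=3$ the largest value of $\chi$ is $D+\lfloor D^2/4\rfloor$. For fixed $n\ge4$ and $D\to\infty$, all but a vanishing proportion of these $b$ satisfy*

$$(\gamma_n-o(1))\ln^2D\le\ln\chi\le(\Gamma_n+o(1))\ln^2D .$$

PROOF: We have $\chi=N(D;b)$. The extremal vector in Theorem 2 satisfies $\gcd(D,b)=1$. For $n\ge4$, the proportion of vectors satisfying this condition is at least $\prod_p(1-p^{-3})>0$. Now apply Theorems 2, 3 and 5. ∎

This growth comes from the method of resolution, since smaller resolutions exist. Von Thaden [11] shows that a simplicial $n$-cone of multiplicity $D$ has a unimodular triangulation whose generators lie in the $D^{O(n)}$-fold dilate of its basic simplex. By comparison of volumes, such a triangulation has at most $D^{O(n^2)}$ maximal cones.

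## 5. Example Problems and Comments

**EXAMPLE PROBLEM 1:** Take the constraint $4t_1+t_2+2t_3\ge\beta$ with $u=1$. The state is $(4;3,2)$, which is extremal in Theorem 2. Its eight paths, and the objectives supplied by Theorem 1, are as follows.

| Slots moved | Final state | Objective |
|---|---|---|
| none | $(4;3,2)$ | $(1,2,2)$ |
| 1 | $(3;2,2)$ | $(3,2,4)$ |
| 1, 1 | $(2;1,0)$ | $(5,2,5)$ |
| 1, 1, 1 | $(1;0,0)$ | $(7,2,5)$ |
| 1, 2 | $(2;0,1)$ | $(6,3,5)$ |
| 1, 2, 2 | $(1;0,0)$ | $(8,3,5)$ |
| 2 | $(2;1,0)$ | $(3,3,2)$ |
| 2, 1 | $(1;0,0)$ | $(7,3,4)$ |

For the fifth of these, the objective and source rows change by

$$\begin{pmatrix}6&3&5\\-4&-1&-2\end{pmatrix}\to\begin{pmatrix}6&-3&-1\\-4&3&2\end{pmatrix}\to\begin{pmatrix}0&3&-1\\2&-3&2\end{pmatrix}\to\begin{pmatrix}1&1&1\\0&1&-2\end{pmatrix}.$$

**EXAMPLE PROBLEM 2:** The constraint

$$2k\,t_1+t_2+k\,t_3+(k+1)\,t_4\ge\beta$$

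with $u=1$ has state $(2k;2k-1,k,k-1)$. By Theorem 4 it has at least $k^{(1/6-o(1))\log_2k}$ outcomes. For $k=16$, the round with $p=7$ is

$$(32;31,16,15)\Rightarrow(23;22,16,15)\to(16;6,9,15)\Rightarrow(11;6,9,10)\to(6;1,3,4)\to(4;1,3,2).$$

The double arrows stand for nine and five moves, respectively. The final state has the initial form, with the modulus divided by $8$.

Long runs of similar pivots were noticed in Example Problem 3 of [4], and Arnold and Bellmore [1] showed how to skip patterned runs in a related primal algorithm. Here the number of outcomes comes from the many places at which a run can be left, and from the repeated creation of new runs.

Our bounds count outcomes over all objectives. They are not bounds on running time, and the objectives in Corollary 1 may themselves be large. We have also not determined the exact coefficient of $\ln^2D$. For $n=4$ our constants are $\gamma_4\approx0.240$ and $\Gamma_4\approx1.308$, and the ratio $\Gamma_n/\gamma_n$ tends to $3$ as $n$ grows.
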